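# Sharp Hölder thresholds for the self-adaptive forward iteration in operator splitting methods for mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact operator splitting reduces a monotone mixed variational inequality to a sequence of strongly monotone equations. These can be treated by forward steps whose sizes are found by backtracking on a local cocoercivity test. We determine the regularity that this iteration needs, for strongly monotone operators that are $\nu$-Hölder continuous on bounded subsets of a real Hilbert space. If every search restarts from a fixed step size, convergence is guaranteed exactly when $\nu>1/3$. If it starts from the previous step size, possibly enlarged by the factor $3/2$, the condition is $\nu>1/2$. With a general convex constraint or proximal term, the two conditions become $\nu\ge1/2$ and $\nu>1/2$. For gradient operators the condition is $\nu>1/3$ in all four cases. For equations and the restarted search, the worst-case number of iterations needed to reach residual $\varepsilon$ has order $\varepsilon^{-2(1-\nu)/\min\{\nu,\,3\nu-1\}}$ for $1/3<\nu<1$, up to a logarithmic factor at $\nu=1/2$.

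*Keywords:* Mixed variational inequalities, operator splitting, self-adaptive rules, Hölder continuity, worst-case complexity.

*2020 MSC:* 47H05, 47J25, 65K15, 90C33.

## 1. Introduction

Let $H$ be a real Hilbert space, let $F,h:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The general mixed variational inequality asks for $u^*\in H$ such that

$$\langle F(u^*),h(v)-h(u^*)\rangle+\varphi(h(v))-\varphi(h(u^*))\ge0,\qquad\forall v\in H.\tag{1}$$

Throughout this paper $h=I$ and $F$ is monotone. This setting contains two basic problems.

- When $\varphi$ is the indicator function of a closed convex set, (1) is the classical variational inequality.
- When $\varphi=0$, it is the monotone equation $F(u)=0$.

Write $J_{\alpha\varphi}=(I+\alpha\partial\varphi)^{-1}$ and $g(u,\alpha)=u-J_{\alpha\varphi}[u-\alpha F(u)]$. Given $u^k$, $\alpha_k>0$ and $\beta\in(0,2)$, the implicit splitting method takes as $u^{k+1}$ an approximate zero of the strongly monotone operator

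$$\Lambda_k(u)=u+\alpha_kF(u)-u^k-\alpha_kF(u^k)+\beta g(u^k,\alpha_k).\tag{2}$$

Much work has gone into relaxing the accuracy demanded of this zero. Zeng and Yao [17] allow summable absolute errors, while He, Liao and Wang [8] and Bnouhachem [2] measure the error against the current residual. Li and Bnouhachem [12] and Ge, Qian and Han [6] use tolerances that need not tend to zero. Bnouhachem [3] combines the last two criteria into

$$\|\Lambda_k(u)\|^2\le\varrho_k^2\|g(u,\alpha_k)-g(u^k,\alpha_k)\|^2+\varrho_k\alpha_k\langle F(u)-F(u^k),u-u^k\rangle,\tag{3}$$

where $\varrho_k\ge0$ and $\sup_k\varrho_k<1-\beta/2$. The only regularity assumed of $F$ in [3] is continuity.

The cost of such a method lies in its inner iteration. In [3] this is the forward iteration $y=x-\rho\Lambda_k(x)$, with $\rho$ found by backtracking. We study it for the more general problem

$$0\in\Lambda(x)+\partial\psi(x),\tag{4}$$

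where $\Lambda$ is strongly monotone and $\psi$ is proper, convex and lower semicontinuous. The trial point $y=J_{\rho\psi}[x-\rho\Lambda(x)]$ is accepted when

$$\rho\|\Lambda(x)-\Lambda(y)\|^2\le(2-\delta)\langle x-y,\Lambda(x)-\Lambda(y)\rangle.\tag{5}$$

Tests of this type were used by He, Yang, Meng and Han [9] and by Han and Sun [7] in projection methods for Lipschitz continuous, strongly monotone problems. They force the residual to decrease, and are thus related to the derivative-free line searches of [10, 11].

Lipschitz continuity is not needed by methods that add a correction step. Hyperplane projection works for continuous monotone operators in finite dimensions [15], and extragradient methods have rates for Hölder continuous operators [5, 16]. The recent adaptive method of [14] assumes local Lipschitz continuity. These results do not apply to the uncorrected iteration with test (5).

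For a $\nu$-Hölder operator, direct estimates bound the left side of (5) by $O(\rho^{1+2\nu})$ and the right side from below by a multiple of $\rho^2$. This suggests that $\nu=1/2$ is critical. The true answer depends on how the search is initialized and on whether $\psi$ is present. We call the search *restarted* if it always begins at the same value, and *warm-started* if it begins at the last accepted value, possibly multiplied by $3/2$.

The following table gives the exact conditions under which convergence holds for every strongly monotone $\Lambda$ that is $\nu$-Hölder on bounded sets, from every starting point in $\operatorname{dom}\partial\psi$. It summarizes Theorems 4.3 and 5.1–5.3.

| Problem (4) | Restarted search | Warm-started search |
|---|---|---|
| $\psi=0$ | $\nu>1/3$ | $\nu>1/2$ |
| arbitrary $\psi$ | $\nu\ge1/2$ | $\nu>1/2$ |
| $\Lambda$ a gradient, with $\psi=0$ or arbitrary $\psi$ | $\nu>1/3$ | $\nu>1/3$ |

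For equations and the restarted search, we also find the worst-case cost of reaching residual $\varepsilon$ (Theorems 4.2 and 5.4). The number of iterations has order

$$\varepsilon^{-2(1-\nu)/\nu}\quad(1/2<\nu<1),\qquad\qquad\varepsilon^{-2(1-\nu)/(3\nu-1)}\quad(1/3<\nu<1/2).$$

At $\nu=1/2$ our bounds are $\varepsilon^{-2}$ from below and $\varepsilon^{-2}\ln^6(1/\varepsilon)$ from above. The convergence results hold in Hilbert space, and all the examples are finite-dimensional. One consequence is that the algorithm of [3] can fail to produce $u^1$ on a planar problem satisfying its hypotheses (Corollary 5.5).

The improvement from $1/2$ to $1/3$ comes from using the rejected trial points. If (5) fails, then $\langle x-y,\Lambda(x)-\Lambda(y)\rangle$ is small. Monotonicity then makes $\Lambda$ almost affine on $[x,y]$, which controls its value at the next trial point. The estimate behind this is known in substance. It combines the transportation formula of Burachik, Sagastizábal and Svaiter [4] with a bound on enlargements such as that used by Monteiro and Svaiter [13] for Lipschitz operators. We iterate it along the whole search.

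## 2. Preliminaries

We first prove the estimate just mentioned. Its second part is a standard property of convex gradients.

**Lemma 2.1.** *Let $\Lambda:H\to H$ be monotone, let $x,y\in H$ and $s>0$, and put $E=\langle\Lambda(x)-\Lambda(y),x-y\rangle$. Suppose that $\Lambda$ is $\nu$-Hölder with constant $M$ on the closed $s$-neighbourhood of $[x,y]$.*

1. *For $\mu\in(0,1)$ and $z=(1-\mu)x+\mu y$,*
$$\|\Lambda(z)-(1-\mu)\Lambda(x)-\mu\Lambda(y)\|\le Ms^\nu+E/s.\tag{6}$$
2. *If $\Lambda$ is a gradient, then*
$$\|\Lambda(x)-\Lambda(y)\|\le Ms^\nu+E/s.\tag{7}$$

*Proof.* Put $w=(1-\mu)\Lambda(x)+\mu\Lambda(y)$. For every $p\in H$,

$$\begin{aligned}0&\le(1-\mu)\langle\Lambda(x)-\Lambda(p),x-p\rangle+\mu\langle\Lambda(y)-\Lambda(p),y-p\rangle\\&=\langle w-\Lambda(p),z-p\rangle+\mu(1-\mu)E.\end{aligned}$$

Taking $p=z+su$ with $\|u\|=1$ gives $\langle w-\Lambda(z),u\rangle\le Ms^\nu+E/s$. This proves (6).

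A monotone gradient is cyclically monotone, so

$$\langle\Lambda(x),y-x\rangle+\langle\Lambda(y),p-y\rangle+\langle\Lambda(p),x-p\rangle\le0.$$

For $p=x+su$ this reads $\langle\Lambda(y)-\Lambda(p),u\rangle\le E/s$, and (7) follows. □

The next two lemmas are used to build the examples. We identify $\mathbb R^2$ with $\mathbb C$, denote the imaginary unit by $\mathrm i$, and write $t_+=\max\{t,0\}$.

**Lemma 2.2.** *Let $0<\nu<1$, and let $R_j$ be positive numbers, any two of which differ by a factor of at least $2$. Then*

$$\sum_jR_j^\nu\min\{d/R_j,1\}\le C_\nu d^\nu,\qquad\forall d\ge0,$$

*where $C_\nu$ depends only on $\nu$.*

*Proof.* Split the sum according to whether $R_j\le d$ or $R_j>d$. Each part is bounded by a geometric series with first term $d^\nu$. □

**Lemma 2.3.** *There are bounded, Lipschitz continuous, monotone maps $W,\widetilde W:\mathbb C\to\mathbb C$ with the following properties.*

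1. *$W(z)=\mathrm iz$ for $|z|\le1$, and $|W(z)|\ge1$ for $|z|\ge1$.*
2. *$\widetilde W(z)-\mathrm iz$ is constant for $|z|\le1$, and $\widetilde W(z)=0$ whenever $\operatorname{Re}z+|\operatorname{Im}z|\le-1.03$.*

*Proof.* For $t=|z|$ put $w(t)=\min\{100(t-1)_+,1\}$ and $S(z)=11\int_0^tw$. The function $S$ is convex and has a bounded Lipschitz gradient. Define

$$W(z)=\mathrm i(1-w^2)z+\nabla S(z).$$

On $1<t<1.01$, the symmetric part of its Jacobian in the polar frame is

$$\begin{pmatrix}1100&-100tw\\-100tw&11w/t\end{pmatrix}.$$

This matrix is positive semidefinite because $t^3w\le1.21$. The symmetric part vanishes for $t<1$, and $W=\nabla S$ for $t>1.01$. A Lipschitz map whose symmetric Jacobian is positive semidefinite almost everywhere is monotone. For $t\ge1$ we have $|W|^2\ge(1-w^2)^2+121w^2\ge1$.

Next put $\Phi(z)=2200(\operatorname{Re}z+1.02)+S(z)$ and

$$\widetilde W(z)=\mathrm i(1-w^2)z+\min\{\Phi(z)_+,1\}\nabla\Phi(z).$$

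This map is bounded and Lipschitz. For $t\le1.01$ we have $\Phi\ge1$, so $\widetilde W=W+2200$. For $t>1.01$ it is the gradient of a convex nondecreasing function of $\Phi$. Hence it is monotone.

If $a:=-1.03-\operatorname{Re}z\ge|\operatorname{Im}z|$, then $1.03\le|z|\le1.03+2a$. Thus $\Phi(z)\le-22-2200a+11(1.03+2a)<0$, and $\widetilde W(z)=0$. □

From now on $0<\nu<1$, the operator $\Lambda:H\to H$ is $\nu$-Hölder on bounded sets, and

$$\langle\Lambda(x)-\Lambda(y),x-y\rangle\ge\|x-y\|^2,\qquad\forall x,y\in H.\tag{8}$$

The operator (2) satisfies (8), and any other modulus of strong monotonicity can be normalized to $1$. Note that $\Lambda$ is also Hölder on bounded sets with every smaller exponent.

Since $\Lambda+\partial\psi$ is maximal monotone and strongly monotone, (4) has a unique solution $x^*$; see [1]. We use the residual

$$r(x)=\operatorname{dist}(0,\Lambda(x)+\partial\psi(x)).$$

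By (8), $\|x-x^*\|\le r(x)$. If $\psi=0$, then $r(x)=\|\Lambda(x)\|$.

## 3. The self-adaptive method

For $x\in H$ and $\rho>0$, write

$$y=J_{\rho\psi}[x-\rho\Lambda(x)],\qquad v=v(x,\rho)=\frac{x-y}{\rho},\qquad\Delta=\Lambda(x)-\Lambda(y).$$

Then $v=0$ if and only if $x=x^*$, and $v=\Lambda(x)$ when $\psi=0$. Test (5) becomes

$$\|\Delta\|^2\le(2-\delta)\langle v,\Delta\rangle.\tag{9}$$

**Algorithm 3.1.**

*Step 0.* Choose $\delta,\mu\in(0,1)$, $\bar\rho>0$ and $x^0\in\operatorname{dom}\partial\psi$. Put $\hat\rho_0=\bar\rho$ and $n=0$.

*Step 1.* Stop if $x^n$ solves (4).

*Step 2.* At $x=x^n$, try $\rho=\hat\rho_n,\mu\hat\rho_n,\mu^2\hat\rho_n,\ldots$ until (9) holds. Denote the accepted size by $\rho_n$ and its trial point by $x^{n+1}$.

*Step 3.* Apply one of the following rules, the same one throughout the run.

- **(R)** Put $\hat\rho_{n+1}=\bar\rho$.
- **(W)** Put $\hat\rho_{n+1}=\frac32\rho_n$ if the accepted step satisfies $\|\Delta\|^2\le\frac12\langle v,\Delta\rangle$. Otherwise put $\hat\rho_{n+1}=\rho_n$.

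Increase $n$ by one and return to Step 1.

**Remark 3.1.** For $\psi=0$ these are Steps 2.2 and 2.3 of Algorithm 3.1 in [3]. The formulas printed there leave the first trial size unchanged, which is rule (R). The accompanying description passes the adjusted size to the next search, which is rule (W).

We write $r_n=r(x^n)$.

**Lemma 3.2.** *Let $x\in\operatorname{dom}\partial\psi$, $x\ne x^*$, and $\rho>0$.*

1. *We have $\|v\|\le r(x)$. If $0<\rho'<\rho$ and $v'=v(x,\rho')$, then*
$$\|v'-v\|^2\le\|v'\|^2-\|v\|^2.\tag{10}$$
2. *If $\rho$ satisfies (9), then $\rho\le2$ and*
$$r(y)^2\le(1-\delta\rho)r(x)^2.\tag{11}$$
3. *If $\rho$ violates (9), then*
$$\rho\|v\|^2<\|\Delta\|^2\qquad\text{and}\qquad\langle\Delta,x-y\rangle<\rho\|\Delta\|^2.\tag{12}$$

*Proof.* We have $v-\Lambda(x)\in\partial\psi(y)$. Monotonicity of $\partial\psi$ gives $\langle\xi+\Lambda(x)-v,v\rangle\ge0$ for all $\xi\in\partial\psi(x)$, whence $\|v\|\le r(x)$. It also gives

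$$0\ge2\langle v-v',\rho v-\rho'v'\rangle=(\rho+\rho')\|v-v'\|^2+(\rho-\rho')(\|v\|^2-\|v'\|^2),$$

which implies (10).

By (8), $\langle v,\Delta\rangle\ge\rho\|v\|^2$. If (9) holds, then $\rho\|v\|\le\|\Delta\|\le2\|v\|$. Moreover $v-\Delta\in\Lambda(y)+\partial\psi(y)$, so

$$r(y)^2\le\|v-\Delta\|^2\le\|v\|^2-\delta\langle v,\Delta\rangle\le(1-\delta\rho)\|v\|^2.$$

If (9) fails, then $\|\Delta\|^2>\langle v,\Delta\rangle\ge\rho\|v\|^2$, which gives (12). □

## 4. Convergence of the method

We begin with equations and rule (R). Let $M$ be a $\nu$-Hölder constant of $\Lambda$ on the closed ball $B(x^*,3r_0)$, and put

$$\kappa(r)=M^{1/\nu}r^{1-1/\nu},\qquad0<r\le r_0.$$

This is the condition number of the equation at residual level $r$. By (8), $M\ge r_0^{1-\nu}$, so $\kappa(r)\ge1$. For $\kappa\ge1$ define

$$\Gamma_\nu(\kappa)=\begin{cases}\kappa^2,&1/2<\nu<1,\\\kappa^2(1+\ln\kappa)^6,&\nu=1/2,\\\kappa^{2\nu/(3\nu-1)},&1/3<\nu<1/2.\end{cases}$$

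In Lemma 4.1 and Theorem 4.2, the positive constants $c$ and $C$ depend only on $\nu,\delta,\mu,\bar\rho$.

**Lemma 4.1.** *Let $\psi=0$, $\nu>1/3$ and $0<r:=r(x)\le r_0$. If the sizes $\bar\rho,\mu\bar\rho,\ldots,\mu^l\bar\rho$ all violate (9) at $x$, then*

$$\mu^l\bar\rho\ge c/\Gamma_\nu(\kappa(r)).$$

*Proof.* Put $\kappa=\kappa(r)$, so that $M=\kappa^\nu r^{1-\nu}$, and measure a step size $\rho$ by $\tau=\kappa\rho$. The assertion is immediate if $\kappa\mu^l\bar\rho>1$. Otherwise, let $\tau_0>\dots>\tau_J$ be those of the given rescaled sizes that do not exceed $1$. Then $\tau_0\ge\min\{\mu,\bar\rho\}$.

Let $\Delta_j$ be the corresponding increments, and put $d_j=\|\Delta_j\|/r$. Hölder continuity and (12) give

$$\tau_j/\kappa<d_j^2,\qquad d_j\le\tau_j^\nu.\tag{13}$$

Apply (6) to $x$ and the $j$th trial point. The intermediate point $z$ is the next trial point, and (12) gives $E<\tau_jd_j^2r^2/\kappa$. Choose

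$$s=\frac r\kappa(\tau_jd_j^2)^{1/(1+\nu)}\le r.$$

All points involved lie in $B(x^*,3r_0)$, and we obtain

$$d_{j+1}\le\mu d_j+2(\tau_jd_j^2)^{\nu/(1+\nu)}.$$

Put $w_j=d_j/\tau_j>0$ and $\theta=(1-\nu)/(1+\nu)$. The last inequality becomes

$$w_{j+1}\le w_j+\frac2\mu\,\tau_j^{(2\nu-1)/(1+\nu)}w_j^{1-\theta}.$$

Since $t\mapsto t^\theta$ is concave and $w_0\le\tau_0^{\nu-1}\le C$, it follows that

$$w_J^\theta\le C+\frac2\mu\sum_{j<J}\tau_j^{(2\nu-1)/(1+\nu)}.\tag{14}$$

On the other hand, (13) gives

$$\tau_Jw_J^2>1/\kappa.\tag{15}$$

If $\nu>1/2$, the sum in (14) is bounded, and (15) gives $\tau_J\ge c/\kappa$.

If $\nu=1/2$, then $\theta=1/3$ and $w_J\le C(1+\ln(1/\tau_J))^3$. From (15) we first get $\tau_J\ge c\kappa^{-2}$, and then $\tau_J\ge c\kappa^{-1}(1+\ln\kappa)^{-6}$.

If $1/3<\nu<1/2$, the terms in (14) increase geometrically, so $w_J\le C\tau_J^{(2\nu-1)/(1-\nu)}$. Now (15) gives $\tau_J^{(3\nu-1)/(1-\nu)}\ge c/\kappa$.

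In all three cases $\mu^l\bar\rho=\tau_J/\kappa\ge c/\Gamma_\nu(\kappa)$. □

**Theorem 4.2.** *Let $\psi=0$ and $1/3<\nu<1$, and use rule (R). Then every search terminates. For $0<\varepsilon<r_0$ and $\kappa=\kappa(\varepsilon)$, Algorithm 3.1 reaches $\|\Lambda(x^n)\|\le\varepsilon$ within $C\Gamma_\nu(\kappa)$ iterations and $C\Gamma_\nu(\kappa)(1+\ln\kappa)$ evaluations of $\Lambda$.*

*Proof.* By Lemma 4.1 and (11), the searches terminate, the residuals decrease, and

$$\rho_n\ge\frac c{\Gamma_\nu(\kappa(r_n))},\qquad r_{n+1}^2\le(1-\delta\rho_n)r_n^2.$$

Hence, for each $l\ge0$ with $2^l\varepsilon<r_0$, at most $C\Gamma_\nu(\kappa(2^l\varepsilon))$ iterates have $r_n\in(2^l\varepsilon,2^{l+1}\varepsilon]$. Since $\Gamma_\nu(t)/t^2$ is nondecreasing,

$$\Gamma_\nu(\kappa(2^l\varepsilon))\le2^{-2l(1/\nu-1)}\Gamma_\nu(\kappa).$$

Summing over $l$ bounds the number of iterations. While $r_n>\varepsilon$, the lower bound on $\rho_n$ limits each search to $C(1+\ln\kappa)$ trials. □

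The algorithm attains this bound without knowing $\nu$ or $M$. We now prove all the sufficient conditions in the table.

**Theorem 4.3.** *Suppose that one of the following conditions holds:*

1. *$\nu>1/2$;*
2. *$\nu>1/3$ and $\Lambda$ is a gradient;*
3. *$\nu=1/2$ and rule (R) is used;*
4. *$\nu>1/3$, $\psi=0$, and rule (R) is used.*

*Then every search in Algorithm 3.1 terminates, and the iterates either reach $x^*$ or converge strongly to it.*

*Proof.* Case 4 follows from Theorem 4.2. In the other cases, put $\rho_{\max}=\max\{\bar\rho,3\}$. By Lemma 3.2, all trial sizes are at most $\rho_{\max}$ and all trial points lie in a fixed ball. Let $M$ now be a Hölder constant on a ball large enough to contain also the neighbourhoods used below. Constants in this proof may depend on the problem and on $x^0$.

We claim that for each $\eta>0$ there is $c_\eta>0$ with the following property: if $\|v(x^n,\rho_{\max})\|\ge\eta$, then every size rejected at iteration $n$ is at least $c_\eta$. Note that, by (10), all trials at such an iteration satisfy $\eta\le\|v\|\le r_0$.

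In case 1, (12) gives $\rho\eta^2<M^2(\rho r_0)^{2\nu}$, which proves the claim.

In case 2, apply (7) with $s=2\rho\|\Delta\|$. By (12), $\|\Delta\|\le2M(2\rho\|\Delta\|)^\nu$. Hence

$$\rho\eta^2<\|\Delta\|^2\le C\rho^{2\nu/(1-\nu)}.$$

The exponent on the right exceeds $1$, and the claim follows.

In case 3, suppose that $t_j=\mu^j\bar\rho$ is rejected for $0\le j\le J$. Let $y_j,v_j,\Delta_j$ be the corresponding quantities, and put

$$a_j=\|v_{j+1}-v_j\|,\qquad m_j=\|\Delta_j\|/\sqrt{t_j}.$$

By (10), (12) and Hölder continuity, $\sum_ja_j^2\le r_0^2$ and $\eta<m_j\le M\sqrt{r_0}$. The point $y_{j+1}$ lies at distance $t_{j+1}a_j$ from $(1-\mu)x^n+\mu y_j$. Apply (6) to $x^n$ and $y_j$, with $E\le M^2r_0t_j^2$ and $s=t_j^{4/3}$. This gives

$$m_{j+1}\le\sqrt\mu\,m_j+Ct_j^{1/6}+M\sqrt{a_j}.$$

Summation over $j<J$ and Hölder's inequality yield

$$(1-\sqrt\mu)\eta J\le C+M\sqrt{r_0}\,J^{3/4}.$$

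Thus $J$ is bounded in terms of $\eta$, which completes the proof of the claim.

The claim shows that every search terminates. Suppose that the run is infinite. If $\sum_n\rho_n=\infty$, then $r_n\to0$ by (11), so $x^n\to x^*$.

If $\sum_n\rho_n<\infty$, the bound $\|x^{n+1}-x^n\|\le\rho_nr_0$ shows that $x^n$ converges strongly to some $\bar x$. Suppose that $\bar x\ne x^*$. By continuity, there is $\eta>0$ with $\|v(x^n,\rho_{\max})\|\ge\eta$ for all large $n$. For these $n$ we have $\rho_n\ge\min\{\hat\rho_n,\mu c_\eta\}$. Both rules give $\hat\rho_n\ge\rho_{n-1}$, so $\inf_n\rho_n>0$. This contradicts summability. □

## 5. Sharpness of the results

We first show that the exponent $1/3$ cannot be included, for any rule that prevents the residual from increasing.

**Theorem 5.1.** *There is a gradient operator $\Lambda$ on $\mathbb R^2$ that satisfies (8), is $1/3$-Hölder on bounded sets, and has*

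$$\|\Lambda(-\rho\Lambda(0))\|>\|\Lambda(0)\|=1,\qquad\forall\rho>0.$$

*In particular, for $\psi=0$ no step size is accepted at $x^0=0$.*

*Proof.* Let $\Lambda$ be the gradient of

$$f(x_1,x_2)=\tfrac12(x_1^2+x_2^2)-x_1+3\big(x_2+|x_1|^{3/2}\big)_+^{4/3}.$$

The last term is convex, and its gradient is $1/3$-Hölder on bounded sets. We have $\Lambda(0)=(-1,0)$ and $\Lambda(\rho,0)=(7\rho-1,4\sqrt\rho)$. Hence $\|\Lambda(\rho,0)\|^2=1+2\rho+49\rho^2$. □

Under rule (W), the iteration can stall even though every search succeeds. The next example leads it through nested discs on which the operator rotates faster and faster.

**Theorem 5.2.** *Let $\psi=0$ and fix $\delta,\mu,\bar\rho$. There is an operator $\Lambda$ on $\mathbb C$ that satisfies (8), is $1/2$-Hölder on bounded sets, and has $\Lambda(0)=-1$, with the following property. Under rule (W) with $x^0=0$, every search terminates, but*

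$$|\Lambda(x^n)+1|\le1/50,\qquad\forall n\ge0.$$

*Proof.* Let $\omega$ be sufficiently large. For $k\ge1$ put $R_k=10^{-k}\omega^{-3/2}$, and define

$$\Lambda^{(0)}(z)=-1+(1+\mathrm i\omega)z,\qquad\Lambda^{(k)}(z)=\Lambda^{(k-1)}(z)+100\sqrt{R_k}\,\widetilde W\Big(\frac{z-c_k}{R_k}\Big).$$

The centres $c_k$ will be chosen inductively. Whatever they are, the added terms have total size $O(\omega^{-3/4})$. By Lemmas 2.2 and 2.3, the limit $\Lambda$ satisfies (8) and is $1/2$-Hölder on bounded sets.

Each $\Lambda^{(k)}$ is Lipschitz. By (12), its searches terminate and its accepted sizes are bounded away from zero. We also use the following consequence of (9): if the operator is affine with derivative $1+\mathrm i\omega'$ on a disc containing $x$ and $y$, then an accepted size is at most $2/\omega'^2$.

Assign the time $T_n=\sum_{m<n}\rho_m$ to $x^n$, and the time $T_n+\rho$ to its trial point of size $\rho$. On the disc $U=\{|z|\le1/(100\omega)\}$, all our operators differ from $-1$ by at most $1/50$. As long as the iterates stay in $U$, every point $p$ of time $T$ generated from $x^n$ onwards therefore satisfies

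$$|p-x^n-(T-T_n)|\le(T-T_n)/50.\tag{16}$$

The iterates below have times less than $1/(150\omega)$, so (16) keeps them in $U$.

Call a trial *long* if it is made at $n=0$ and has size $\rho>1/(400\omega)$. For such $\rho$,

$$|\Lambda^{(0)}(\rho)|^2\ge1-2\rho+\omega^2\rho^2\ge1+\tfrac12\,400^{-2}.$$

The added terms will vanish at $0$. For large $\omega$, long trials thus increase the residual, and are rejected, for every $\Lambda^{(k)}$ and for $\Lambda$.

We construct indices $n_1<n_2<\cdots$ such that the run with $\Lambda^{(k-1)}$ has two properties:

- **(A)** $\hat\rho_{n_k}\le R_k/100$.
- **(B)** Every size $\rho$ tried at an iteration $n<n_k$, apart from long trials, satisfies $\rho\le\frac12(T_{n_k}-T_n)+R_k/100$.

Run the algorithm with $\Lambda^{(0)}$, and let $n_1$ be the first index with $T_{n_1}\ge1/(200\omega)$. All trial sizes after iteration $0$ are at most $3/\omega^2\le R_1/100$. Thus (A) and (B) hold for $k=1$.

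Given $n_k$, put $c_k=x^{n_k}+1.05R_k$ and $D_k=\{|z-c_k|\le R_k\}$. We shall also maintain $D_k\subset D_{k-1}$ for $k\ge2$. If $p$ is a trial point covered by (B), then (16) gives

$$\operatorname{Re}(p-x^{n_k})+|\operatorname{Im}(p-x^{n_k})|\le1.04\rho-0.96(T_{n_k}-T_n)\le0.02R_k.$$

The same bound holds for $p=0$. By Lemma 2.3, the $k$th added term vanishes at all these points. Hence it does not change the run up to $x^{n_k}$ and $\hat\rho_{n_k}$.

Continue the run with $\Lambda^{(k)}$, and use the rescaled time $\tau=(T-T_{n_k})/R_k$. By (A) and rule (W), trial sizes are at most $0.15R_k$ while the current iterate has $\tau\le0.1$. Let $n'$ be the first index with $\tau>0.1$. This iterate has $\tau\le0.25$, and $\hat\rho_{n'}\le0.225R_k$.

By (16), all points with $0.1\le\tau\le1.1$ lie in $D_k$. The discs are nested, so on $D_k$ the operator is affine with derivative $1+\mathrm i\omega_k$, where $\omega_k\ge100/\sqrt{R_k}$. Let $n_{k+1}$ be the first index with $\tau\ge1$. Inductively, for $n'\le n<n_{k+1}$,

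$$\rho_n\le2\cdot10^{-4}R_k,\qquad\hat\rho_{n+1}\le3\cdot10^{-4}R_k\le R_{k+1}/100.\tag{17}$$

This proves (A) for $k+1$. Also $\tau\le1.001$ at $n_{k+1}$, so $|x^{n_{k+1}}-c_k|\le0.08R_k$ and $D_{k+1}\subset D_k$.

We check (B) for $k+1$. For $n<n_k$ it follows from the previous instance of (B) and $T_{n_{k+1}}-T_{n_k}\ge R_k$. For $n_k\le n\le n'$ we have $\rho\le0.225R_k$ and $T_{n_{k+1}}-T_n\ge0.75R_k$. For $n>n'$ it follows from (17).

All iterates have time at most $1/(200\omega)+2/\omega^2+2\sum_kR_k<1/(150\omega)$, as required. Later terms do not change earlier iterations, so the constructed sequence is the run for $\Lambda$. It stays in $U$, which proves the theorem. □

With a constraint, the trial points of a search no longer lie on a line. This is enough to defeat rule (R) below the exponent $1/2$.

**Theorem 5.3.** *For every $\nu<1/2$ there are a finite-dimensional space $H$, a compact convex set $K\ni0$, and an operator $\Lambda$ that satisfies (8) and is $\nu$-Hölder on bounded sets, with the following property. If $\psi$ is the indicator function of $K$, then $0$ does not solve (4) and every $\rho>0$ violates (9) at $x=0$.*

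*Proof.* Put $\eta=1/2-\nu$, and choose $k\ge2$ with $\nu(1+\eta)^{k-1}\ge1$. For $j\ge0$ let

$$\sigma_j=\sigma_0^{(1+\eta)^j},\qquad R_j=2\sigma_j.$$

Here $\sigma_0>0$ is small, and in particular $\sigma_{j+1}\le\sigma_j/2$. The constants below do not depend on $\sigma_0$.

Take $H=\mathbb R^2\times\mathbb C^k$, and let $e,e'$ be the coordinate vectors of $\mathbb R^2$. Let $\pi_j$ be the projection onto the complex factor with index $j\bmod k$, and let $e_j$ be the vector $1$ of that factor. Define

$$p_j=e+2^{-j}(4e'+e_j),\qquad K=\Big\{\sum_{j\ge0}\lambda_jp_j:0\le\lambda_j\le\sigma_j\Big\},$$

$$\Lambda(x)=x-e+e'+\sum_{j\ge0}R_j^\nu W(\pi_jx/R_j),\tag{18}$$

where the $j$th term takes its values in the range of $\pi_j$. Lemmas 2.2 and 2.3 give (8) and Hölder continuity.

The trial point at $0$ is the projection $y=\sum_j\lambda_jp_j$ of $\rho(e-e')$ onto $K$. The vector $q=y/\rho$ has nonnegative coordinates and norm at most $\sqrt2$. Consequently, the numbers

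$$G_j=\langle e-e'-q,p_j\rangle=1-\langle q,e\rangle-2^{-j}\big(4+4\langle q,e'\rangle+\langle q,e_j\rangle\big)$$

increase strictly with $j$. Optimality of the projection gives $\lambda_j=\sigma_j$ if $G_j>0$, and $\lambda_j=0$ if $G_j<0$.

If $y=0$, then $G_j\to1$, which is a contradiction. So $y\ne0$, and $0$ is not a solution. Let $l$ be the first index with $\lambda_l>0$. Then $\lambda_j=\sigma_j$ for all $j>l$, and $t=\langle y,e\rangle$ satisfies

$$\sigma_{l+1}\le t\le\lambda_l+2\sigma_{l+1},\qquad\|y\|\le5t,\qquad\rho\ge t/\sqrt2.$$

For $j<l+k$, only vectors $p_m$ with $m\ge j$ contribute to $\pi_jy$. Hence $0\le\pi_jy\le R_j$, and the $j$th term of (18) equals $\mathrm iR_j^{\nu-1}\pi_jy$. These terms are orthogonal to $y$, and they do not cancel one another. The remaining terms have total norm at most $C\sigma_{l+k}^\nu\le C\sigma_{l+1}\le Ct$.

Using the terms $j=l$ and $j=l+1$, together with $\max\{\lambda_l,\sigma_{l+1}\}\ge t/3$, we obtain

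$$\langle\Lambda(y)-\Lambda(0),y\rangle\le Ct^2,\qquad\|\Lambda(y)-\Lambda(0)\|\ge\big(c2^{-l}\sigma_l^{\nu-1}-C\big)t.$$

As $\sigma_0\to0$, both $\inf_l2^{-l}\sigma_l^{\nu-1}$ and $\inf_l4^{-l}\sigma_l^{-\eta}$ tend to infinity. For sufficiently small $\sigma_0$, therefore,

$$\frac{\rho\|\Lambda(y)-\Lambda(0)\|^2}{\langle\Lambda(y)-\Lambda(0),y\rangle}\ge c4^{-l}\sigma_{l+1}\sigma_l^{2\nu-2}=c4^{-l}\sigma_l^{-\eta}>2$$

for every $\rho>0$. □

We next show that the exponents in Theorem 4.2 are exact. Above $1/2$, one planar rotation suffices. Below $1/2$, we use a family of rotations, each of which rules out one range of trial sizes.

**Theorem 5.4.** *Let $\psi=0$ and $1/3<\nu<1$, use rule (R), and put $p=\max\{2,\,2\nu/(3\nu-1)\}$. There are $c,\kappa_0>0$, depending only on $\nu,\delta,\mu,\bar\rho$, with the following property.*

*Whenever $M,\varepsilon>0$ and $\kappa:=M^{1/\nu}\varepsilon^{1-1/\nu}\ge\kappa_0$, there is a problem satisfying (8), with $r_0=2\varepsilon$ and Hölder constant at most $M$ on $B(x^*,3r_0)$, on which reaching residual $\varepsilon$ takes at least $c\kappa^p$ iterations and $c\kappa^p\ln\kappa$ evaluations. Its dimension is $2$ if $\nu\ge1/2$, and $O(\ln\kappa)$ otherwise.*

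*Proof.* Note that $M=\kappa^\nu\varepsilon^{1-\nu}$. In both examples $x^*=0$.

*The case $\nu\ge1/2$.* For $\omega\ge1$ put

$$R=\frac{r_0}{\sqrt{1+\omega^2}},\qquad\Lambda(z)=z+\omega RW(z/R),\qquad x^0=R.$$

The Hölder constant on $B(0,3r_0)$ is at most $C\omega^\nu r_0^{1-\nu}$, so we may take $\omega=c\kappa$. By Lemma 2.3, $|\Lambda(z)|>r_0$ when $|z|>R$. The iterates thus stay in the disc $|z|\le R$, where $\Lambda(z)=(1+\mathrm i\omega)z$. It follows that

$$r_{n+1}^2\ge\Big(1-\frac1{1+\omega^2}\Big)r_n^2,\qquad\rho_n\le\frac2{\omega^2}.$$

Halving the residual takes at least $\frac34\omega^2$ iterations, each with at least $c\ln\omega$ trials.

*The case $1/3<\nu<1/2$.* Let $\rho=\mu^l\bar\rho$ be sufficiently small. We construct a problem on which every search returns $\rho$. Put

$$Q=\frac{2(2-\delta-\rho)}\delta\in[1,4/\delta],\qquad L=\max\{40,\,8Q\bar\rho\}.$$

Let $J$ be the largest integer with $4Q2^J\rho\le1$. Define $q\in[Q/2,2Q]$ by $(1-\rho)q\sum_{j=0}^J2^{-j}=Q$.

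For $0\le j\le J$, choose $\theta_j\in(0,\pi)$ with $|1-e^{\mathrm i\theta_j}|=2^{-j}$, and set

$$\zeta_j=\frac{1-\rho}\rho(1-e^{-\mathrm i\theta_j}),\qquad\lambda_j=1+\zeta_j,$$

$$b_j=(q2^j\rho)^{1/2}r_0,\qquad R_j=2(1+2L)\rho2^jb_j.$$

Direct calculation gives $1-\rho\lambda_j=(1-\rho)e^{-\mathrm i\theta_j}$ and

$$\rho^2|\lambda_j|^2=\rho^2+(1-\rho)4^{-j},\qquad2\rho\operatorname{Re}\lambda_j=2\rho+(1-\rho)4^{-j}.\tag{19}$$

In particular, $2^{-j-1}\le\rho|\lambda_j|\le2^{1-j}$.

Let $P$ be the projection onto the unit disc. On $\mathbb R\times\mathbb C^{J+1}$, let $\Lambda$ be the identity on the real factor, and on the $j$th complex factor let it be

$$z\mapsto z+R_j\big[\operatorname{Re}\zeta_j\,P(z/R_j)+\operatorname{Im}\zeta_j\,W(z/R_j)\big].$$

Both coefficients are nonnegative, so (8) holds. For $|z|\le R_j$ this map equals $\lambda_jz$.

We have $|\zeta_j|R_j\le Cb_j$ and $b_j/b_0=(R_j/R_0)^{1/3}\le(R_j/R_0)^\nu$. By Lemma 2.2, the Hölder constant on $B(0,3r_0)$ is at most

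$$Cb_0R_0^{-\nu}+(6r_0)^{1-\nu}\le C\rho^{-(3\nu-1)/2}r_0^{1-\nu}.\tag{20}$$

Give $x^0$ the complex coordinates $b_j/\lambda_j$. Since $\sum_jb_j^2\le r_0^2$, its real coordinate can be chosen so that $\|\Lambda(x^0)\|=r_0$.

Consider a trial size $m\rho$ with $1\le m\le\bar\rho/\rho\le L2^J$. The $j$th coordinate of the trial point has modulus at most $2\rho2^jb_j(1+2m2^{-j})$. It therefore remains in the linear region whenever $m\le L2^j$.

If $m\le L$, all coordinates remain in their linear regions. By (19),

$$\|\Delta\|^2=m^2\rho(\rho+Q)r_0^2,\qquad\langle v,\Delta\rangle=m\rho(1+Q/2)r_0^2.\tag{21}$$

Our choice of $Q$ gives $(2-\delta)(1+Q/2)=\rho+Q$. So (9) holds for $m=1$ and fails for $1<m\le L$.

Otherwise $L2^{j-1}<m\le L2^j$ for some $1\le j\le J$. The complex coordinates with indices below $j$ can reduce the squared residual by at most

$$\sum_{a<j}b_a^2\le q2^j\rho r_0^2\le\frac{2q}L\,m\rho r_0^2.$$

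The other coordinates remain in their linear regions. For $a\ge j$, (19) gives

$$|1-m\rho\lambda_a|^2-1\ge-2m\rho+\tfrac14m^24^{-a},$$

and for the real coordinate $(1-m\rho)^2-1\ge-2m\rho$. Keeping the positive term only for $a=j$, we find

$$\|\Lambda(y)\|^2-r_0^2\ge m\rho r_0^2\Big(\frac{qL}8-2-\frac{2q}L\Big)>0.$$

By (11), this trial is rejected. Hence the first search returns $\rho$.

The accepted step multiplies the modulus of every coordinate by $1-\rho$. It preserves the relative sizes of the residual components and the inclusions in the linear regions. The same argument therefore applies at every iteration, and $r_n=(1-\rho)^nr_0$.

Halving the residual takes at least $1/(2\rho)$ iterations, each with $l+1$ trials. By (20), we can choose $\rho=\mu^l\bar\rho$ of order $\kappa^{-2\nu/(3\nu-1)}$ while keeping the Hölder constant at most $M$. □

**Remark 5.1.** Theorems 4.2 and 5.4 remain true if (9) is replaced by the Armijo residual test

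$$\|\Lambda(y)\|^2\le(1-\delta\rho)\|\Lambda(x)\|^2.$$

By (11), a size rejected by this test also violates (9), so Lemma 4.1 applies unchanged. The planar example in Theorem 5.4 uses only the decrease of the residual. In the second example, take $Q=2/(1-\mu)$. For $m\le L$, (21) turns the new test into $m(\rho+Q)\le2+Q-\delta$, which holds for $m=1$ and fails for $m\ge1/\mu$. Larger trials increase the residual as before.

Finally, we return to the splitting method.

**Corollary 5.5.** *Consider problem (1) with $h=I$ and with $F$ monotone and $\nu$-Hölder on bounded sets. Apply Algorithm 3.1, with $\psi=0$, to the subproblems (2).*

1. *Suppose that $\nu>1/3$ under rule (R), or $\nu>1/2$ under rule (W). Then any criterion $\|\Lambda_k(u)\|\le\varepsilon_k$ with $\varepsilon_k>0$ is met after finitely many evaluations of $F$. So is criterion (3), provided that its right side is positive at the zero of $\Lambda_k$.*
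2. *Suppose that $\nu\le1/3$ under rule (R), or $\nu\le1/2$ under rule (W). For every admissible choice of parameters, there is a solvable problem in $\mathbb R^2$ on which the first inner iteration, started at $x^0=u^0=0$, never produces an iterate satisfying (3).*

*Proof.* The first assertion follows from Theorem 4.3 and continuity.

For the second, take $\Lambda$ from Theorem 5.1 or Theorem 5.2, respectively. Put

$$\alpha_0F(u)=\Lambda(u)-u-(1-1/\beta)\Lambda(0),$$

and let $\varphi$ be the indicator function of the closed disc of radius $1/\beta$ about $0$. The operator $F$ is monotone and continuous, so the variational inequality on this compact disc has a solution. Moreover, $g(0,\alpha_0)=\Lambda(0)/\beta$, and hence $\Lambda_0=\Lambda$.

Put $d=\|\Lambda(u)-\Lambda(0)\|$. Monotonicity of $F$ gives $\|u\|\le d$ and $\alpha_0\|F(u)-F(0)\|\le d$. Thus $\|g(u,\alpha_0)-g(0,\alpha_0)\|\le3d$, and the right side of (3) is at most $10d^2$. Every inner iterate has $d\le1/50$ and $\|\Lambda(u)\|\ge49/50$, so (3) fails. □

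## 6. Conclusions

We have found the exact Hölder exponents, endpoints included, for which the forward iteration with test (5) converges on all strongly monotone problems. For equations with a restarted search, we have also determined the worst-case numbers of iterations and evaluations up to constants, except for a logarithmic gap at $\nu=1/2$.

The results bear on the design of splitting methods. For $1/3<\nu<1/2$ and a general operator, convergence is guaranteed if the constraint is split off and the search is restarted, and it can fail if either measure is dropped. Sharp rates for the warm-started and constrained iterations are not established here, and the case $h\ne I$ of (1) is not treated.
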